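# Nonnegative Weights from Average Proximity: A Tight 4/m² Barrier under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximity-based truth discovery weighs each worker according to her average distance from the others. We determine the worst-case limit of this approach under Gaussian noise, with a fixed number $m\ge3$ of questions and a growing number $n$ of workers. We allow every weighted mean whose nonnegative weights are computed from the vector of average distances.

There are populations on which an oracle that knows the variances beats the unweighted mean by an arbitrarily large factor, while every such rule asymptotically retains at least a $4/m^2$ fraction of the unweighted mean's expected squared error. The constant is tight, and a smoothed version of the P-TD algorithm of Meir et al. approaches it. If variances may differ by a factor $R$, where $R\to\infty$ and $R=o(n)$, then on some populations every such rule is $R^{1-\eta}$ times worse than the oracle, for any fixed $\eta>0$. On every fixed population with variances bounded away from zero and infinity, negative weights remove the barrier.

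> "No man is an island, entire of itself." — John Donne

## 1 Introduction

Suppose that $n$ workers estimate the heights of the same $m$ buildings. Some are careful and some are not, and we are not told which. Meir et al. (2023) proposed a simple remedy: compute each worker's average distance from the rest, and trust the workers for whom it is small. Their *Anna Karenina principle* explains why this statistic reflects competence. Their P-TD algorithm, which turns it into weights, does well in experiments against far more elaborate methods.

This recipe leaves open how to convert the averages into weights. One might hope that the right conversion would come close to an oracle that knows everyone's competence. We show that in the worst case no conversion into nonnegative weights does, because of the following phenomenon.

**Theorem (shared error, informal).** *Under Gaussian noise with a fixed number $m\ge3$ of questions, there are large and highly heterogeneous crowds in which every worker, given all the average distances, is typically expected to repeat at least a $2/m-o(1)$ fraction of the error of the unweighted mean.*

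Intuitively, being close to the other workers is the same as being close to their mean, and the mean is wrong. Average proximity therefore rewards both competence and having made the crowd's mistake. A nonnegative combination of workers cannot cancel a mistake that they all share.

### 1.1 Contribution and paper structure

Section 2 defines the model and the class of *proximity rules*. Section 3 constructs the hard populations and proves the shared error theorem.

Section 4 turns to aggregation. We prove the lower bound for all proximity rules (Theorem 4) and deduce a polynomial gap from the oracle (Corollary 5). We then show that $4/m^2$ is the exact worst-case constant (Theorem 8). Finally, we examine two ways around the barrier: negative weights and iteration. Three technical proofs are deferred to the appendices.

### 1.2 Related work

**Average similarity.** Kobayashi (2018) and Kurvers et al. (2019) analyzed average similarity for text and for binary answers. Braylan and Lease (2020) considered selecting the answer with the smallest average distance. Meir et al. (2023) gave the general principle, and showed that the statistic is a regularized maximum likelihood estimate of workers' fault in a relaxed Gaussian model. Later work extends the principle to online labeling (Meir et al. 2024) and applies shrinkage after aggregation (Ben Shabat, Meir, and Azriel 2022). We know of no earlier lower bound on the aggregation error of the whole class.

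**Reweighted means.** It is known that reweighting with a *given* weight function retains part of the initial estimator's error (He and Portnoy 1992; Lopuhaä 1999). The closest work is by Fuller and Rao (1978); see also Carroll and Cline (1988). They analyze inverse squared-residual weights when each source repeats a scalar measurement $m$ times. Our Proposition 7 is the vector analogue of their variance formula, including the coefficient $4/m^2$. The factor $m/(m-2)$ in Corollary 9 goes back to Neyman and Scott (1948).

We claim neither constant as new. Our contribution is the converse: in our model the $4/m^2$ term is unavoidable, even if the weights are arbitrary nonnegative functions of all the residual lengths.

**Unrestricted estimators.** With one question, unknown variances can cost a polynomial factor for every estimator (Chierichetti et al. 2014; Liang and Yuan 2020). Han, Shetty, and Shkrob (2026) give recent adaptive upper bounds for that case. Already with two questions, Compton and Valiant (2024) come within polylogarithmic factors, with high probability, of an oracle that ignores the single best worker. Our lower bound concerns the method of aggregation, and holds for every fixed $m\ge2$.

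**Techniques.** Our hardest population is a truncated form of the Gaussian scale mixture behind Stein's (1981) harmonic prior, with an added atom. We combine Stein-type integration by parts with the classical method of conditioning on a sum through a local limit theorem (e.g., Diaconis and Freedman 1988).

## 2 Preliminaries

**Noise model.** We use the Additive White Gaussian model of Meir et al. (2023). The ground truth is $z\in\mathbb R^m$. Types $t_1,\dots,t_n$ are drawn i.i.d. from a *population* $\mathcal T$ (their proto-population). Worker $i$ reports $s_i=z+\epsilon_i$, where, given the types, the $\epsilon_i\sim N(0,t_iI)$ are independent.

Throughout, each population has compact support in $(0,\infty)$, $m$ is fixed, and $n\to\infty$. We write $\varphi_t$ for the density of $N(0,tI)$, and set $\mu:=E[t]$ and $h:=E[1/t]$.

**Aggregation.** The distance is $d(x,y):=\|x-y\|^2/m$, where $\|\cdot\|$ is the Euclidean norm. The error of an estimate is $\mathrm{Err}(\hat z):=E[d(\hat z,z)]$.

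Unweighted aggregation (UA) returns the mean $\bar s$. Oracle aggregation (OA) uses weights proportional to $1/t_i$. Thus
$$\mathrm{Err}(\mathrm{UA})=\frac{\mu}{n},\qquad \mathrm{Err}(\mathrm{OA})=E\Big[\Big(\sum_i 1/t_i\Big)^{-1}\Big].$$
For a fixed population, $n\,\mathrm{Err}(\mathrm{OA})\to1/h$. Hence $\mathrm{Err}(\mathrm{OA})/\mathrm{Err}(\mathrm{UA})$ tends to $\rho(\mathcal T):=1/(\mu h)$.

**Proximity rules.** Let $\pi_i:=\frac1{n-1}\sum_{j\ne i}d(s_i,s_j)$. A *proximity rule* specifies, for each $n$, a measurable map from $\vec\pi$ to a probability vector $\vec w$, and returns $\sum_iw_is_i$. The map need not be monotone, continuous or symmetric, and it may be tailored to $\mathcal T$.

Let $\bar\mu:=\frac1{2n}\sum_i\pi_i$. The real-valued P-TD algorithm takes $w_i\propto1/\hat f_i$, with negative weights replaced by zero. Its two versions use
$$\hat f_i=\pi_i-\bar\mu\qquad\text{and}\qquad \hat f_i=\pi_i-\tfrac n{n-1}\bar\mu .$$
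Other proximity rules include the default weights $w_i\propto\max_j\pi_j-\pi_i$, selecting the most central worker, and averaging the $k$ most central ones.

Denote the crowd's error by $u:=\bar s-z$, the residuals by $y_i:=s_i-\bar s$, and their lengths by $r_i:=\|y_i\|$.

**Lemma 1.** *The vectors $\vec\pi$ and $\vec r$ determine each other, through*
$$\bar\mu=\frac{\sum_jr_j^2}{(n-1)m},\qquad \pi_i-\bar\mu=\frac{n\,r_i^2}{(n-1)m}.$$

*Proof.* Since $\sum_jy_j=0$, we have $(n-1)m\,\pi_i=\sum_j\|y_i-y_j\|^2=nr_i^2+\sum_jr_j^2$. Summing over $i$ gives the first formula, and the second follows. ∎

## 3 The Shared Error

### 3.1 The hard populations

Fix $m\ge2$ and $a\in[0,1)$ such that $b:=m-2+2a>0$. For $0<\tau\le1/2$ define
$$\mathcal T_{a,\tau}:=\frac1Z\Big(t^{-a}\mathbf 1_{[\tau,1]}(t)\,dt+\frac2b\,\delta_1\Big),$$
where $\delta_1$ is a unit mass at $1$ and $Z$ normalizes. In the main case $a=0$, this mixes spammers of variance $1$ with workers whose variance is uniform. As $2/b\le Z\le2/b+1/(1-a)$, the fraction of spammers is bounded below independently of $\tau$, and so is $\mu$.

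We let $\tau=\tau_n$ be any sequence with $n\tau_n\to\infty$, for example a constant. Fix $K>1$, and call $(u,\vec r)$ *typical* if:

- **(T1)** $1/K\le\sqrt n\,\|u\|\le K$;
- **(T2)** $0<r_j\le\log n$ for all $j$, $\ \sum_jr_j^2\le2mn$, and at least $c_1n$ of the $r_j$ lie in $[1,2]$.

Here $c_1=c_1(m,a)>0$ is chosen so that $\Pr[1.1\le\|\epsilon_j\|\le1.9]\ge2c_1$ for all $\tau$. The spammers make this possible.

Condition (T2) holds with probability $1-o(1)$. Its first part follows from Gaussian tails, since all variances are at most $1$. The other two follow from Chebyshev's inequality, using $\sum_jr_j^2\le\sum_j\|\epsilon_j\|^2$ and $|r_j-\|\epsilon_j\||\le\|u\|$.

Below, $o(1)$ terms may depend on $m,a,K$ and $(\tau_n)$. They are uniform over typical $(u,\vec r)$ and over workers.

**Theorem 2 (shared error).** *Under $\mathcal T_{a,\tau_n}$ with $n\tau_n\to\infty$, for almost every typical $(u,\vec r)$ and every worker $i$,*
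$$E\big[\langle s_i-z,\,u\rangle\mid u,\vec r\,\big]\ \ge\ \Big(\frac{2(1-a)}m-o(1)\Big)\|u\|^2 .$$

The proof relies on the shape of the noise density $p=\int\varphi_t\,d\mathcal T_{a,\tau}(t)$. Differentiating gives $\nabla\log p(x)=-g(x)\,x$, where $g(x):=E[1/t_i\mid\epsilon_i=x]$.

**Lemma 3.** *There is $c_0=c_0(m,a)>0$ such that:*

1. $1\le g(x)\le1/\tau$;
2. $g(x)\|x\|^2\le b+\|x\|^2$;
3. $g(x)\ge1+c_0$ *whenever* $\|x\|\le3$.

*Proof.* Part 1 is immediate.

For part 2, let $q:=\int_\tau^1t^{-a}\varphi_t\,dt$, so that $Zp=q+\frac2b\varphi_1$. We have $\frac{\|x\|^2}t\varphi_t=m\varphi_t+2t\,\partial_t\varphi_t$. Integrating by parts in $t$,
$$\int_\tau^1t^{-a}\frac{\|x\|^2}t\varphi_t\,dt=bq+2\varphi_1-2\tau^{1-a}\varphi_\tau\le bZp .$$
The atom contributes $\frac2b\|x\|^2\varphi_1\le\|x\|^2Zp$. The two contributions sum to $Zp\,g\,\|x\|^2$, which proves part 2.

For part 3, let $\|x\|\le3$. Then $\varphi_t(x)$ is bounded below for $t\in[\frac12,\frac34]$ and bounded above for $t\in[\frac34,1]$. So $\Pr[t_i\le\frac34\mid\epsilon_i=x]$ is bounded below, independently of $\tau$. Finally, $g(x)-1$ is at least a third of this probability. ∎

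### 3.2 Proof of Theorem 2

Given $(u,\vec r)$, only the directions of the residuals remain random. Two forces act on $y_i$. The noise density pulls it toward the truth, and the constraint $\sum_jy_j=0$ pushes it back. We compute both with one identity.

Let $P_y$ be the projection orthogonal to $y$. On the sphere of radius $r$, the tangent field $P_yu$ has divergence $-(m-1)\langle y,u\rangle/r^2$. Suppose $y$ has density proportional to $e^{H}$ on this sphere, where $H$ is $C^1$. Integrating the divergence of $e^HP_yu$ gives
$$E\langle y,u\rangle=\frac{r^2}{m-1}\,E\langle\nabla H(y),P_yu\rangle. \tag{1}$$
Call a law on a sphere *nearly uniform* if its density relative to the uniform law is $1+o(1)$ everywhere. Under such a law,
$$E\|P_yu\|^2=(1+o(1))\,\frac{m-1}m\,\|u\|^2. \tag{2}$$

**Step 1: ignoring the constraint.** Fix a typical $(u,\vec r)$. Let $Q_j$ be the law on the sphere of radius $r_j$ with density proportional to $p(u+y)$. Let $Y_j\sim Q_j$ be independent.

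Apply part 1 of Lemma 3 when $\|x\|\le\sqrt\tau$, and part 2 otherwise. This gives $\|\nabla\log p(x)\|\le(1+b)/\sqrt\tau+\|x\|$. So for $\|y\|=r_j$,
$$|\log p(u+y)-\log p(y)|\le\|u\|\Big(\frac{1+b}{\sqrt\tau}+\log n+\|u\|\Big)=o(1),$$
because $n\tau\to\infty$. Since $p(y)$ is constant on the sphere, every $Q_j$ is nearly uniform.

We also have, for $\|y\|=r_j$,
$$r_j^2\,g(u+y)\le b+r_j^2+o(1). \tag{3}$$
If $r_j^2\le b\tau$, this follows from $g\le1/\tau$. Otherwise $\|u\|/r_j\le K/\sqrt{bn\tau}=o(1)$, and it follows from $g(x)\le b/\|x\|^2+1$.

By symmetry about the axis $u$, we can write $E[Y_j]=-\lambda_ju$. For $H(y)=\log p(u+y)$ we have $\langle\nabla H,P_yu\rangle=-g(u+y)\|P_yu\|^2$. So (1) yields
$$\lambda_j\|u\|^2=\frac{r_j^2}{m-1}\,E\big[g(u+Y_j)\,\|P_{Y_j}u\|^2\big].$$

Put $\Lambda:=\frac1n\sum_j\lambda_j$ and $\sigma^2:=\frac1{mn}\sum_jr_j^2$. By (T2), $c_1/m\le\sigma^2\le2$. By (2) and (3), $\Lambda=O(1)$.

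For a lower bound on $\Lambda$, use $g\ge1$ for all workers, and $g\ge1+c_0$ for those with $r_j\in[1,2]$. This gives $\Lambda\ge(1-o(1))(\sigma^2+c_0c_1/m)$. Thus for large $n$,
$$\Lambda/\sigma^2\ge1+c_2,\qquad\text{where }c_2:=c_0c_1/(4m). \tag{4}$$

**Step 2: restoring the constraint.** Let $S_i:=\sum_{j\ne i}Y_j$. The following two claims are proved in Appendix A.

**Claim A.** *For $n>2m+1$, $S_i$ has a continuous density $D_i$. The conditional law of $y_i$ given $(u,\vec r)$ is proportional to $D_i(-y)\,Q_i(dy)$.*

**Claim B.** *For large $n$ and typical $(u,\vec r)$, the density $F_i$ of $(S_i-ES_i)/\sqrt n$ is $C^1$. Both $F_i-\varphi_{\sigma^2}$ and $\nabla F_i-\nabla\varphi_{\sigma^2}$ are $o(1)$, uniformly on $\mathbb R^m$.*

We have $ES_i=-n\Lambda u-EY_i$, and $\|EY_i\|\le\log n$. So for $\|y\|\le\log n$,
$$D_i(-y)=n^{-m/2}F_i(x),\qquad\text{where }x=\frac{-y-ES_i}{\sqrt n}=\Lambda\sqrt n\,u+o(1).$$
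The point $x$ stays in a bounded set, on which $\varphi_{\sigma^2}$ is bounded below. By Claim B, $D_i(-y)>0$ and
$$\nabla_y\big[\log D_i(-y)\big]=\frac1{\sqrt n}\Big(\frac x{\sigma^2}+o(1)\Big)=\frac\Lambda{\sigma^2}\,u+o(\|u\|). \tag{5}$$
The last step uses the lower bound in (T1).

In particular, $\log D_i(-y)$ varies by $O(\log n/\sqrt n)$ over the ball $\|y\|\le\log n$. By Claim A, the conditional law of $y_i$ is therefore nearly uniform as well.

**Step 3: adding the two forces.** Apply (1) to this conditional law, with $H(y)=\log p(u+y)+\log D_i(-y)$. By (5),
$$E[\langle y_i,u\rangle\mid u,\vec r\,]=\frac1{m-1}E\Big[r_i^2\Big(\frac\Lambda{\sigma^2}-g(u+y_i)\Big)\|P_{y_i}u\|^2\ \Big|\ u,\vec r\,\Big]+r_i^2\,o(\|u\|^2).$$
By (3) and (4), $r_i^2\big(\Lambda/\sigma^2-g(u+y_i)\big)\ge c_2r_i^2-b-o(1)$. Using (2),
$$E[\langle y_i,u\rangle\mid u,\vec r\,]\ge\frac{\|u\|^2}m\Big((c_2-o(1))\,r_i^2-b-o(1)\Big)\ge-\Big(\frac bm+o(1)\Big)\|u\|^2 .$$
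The margin $c_2$ absorbs the errors proportional to $r_i^2$, so the bound also covers the most distant workers. Since $s_i-z=u+y_i$ and $1-b/m=2(1-a)/m$, the theorem follows. ∎

## 4 Aggregation

### 4.1 A lower bound for all proximity rules

**Theorem 4.** *Let $m\ge2$ and $a\in[0,1)$, with $a>0$ if $m=2$. Let $\tau_n\in(0,\frac12]$ satisfy $n\tau_n\to\infty$. Under $\mathcal T_{a,\tau_n}$, uniformly over all proximity rules,*
$$\mathrm{Err}(\hat z)\ \ge\ \Big(\frac{4(1-a)^2}{m^2}-o(1)\Big)\,\mathrm{Err}(\mathrm{UA}).$$

*Proof.* Write $\alpha:=2(1-a)/m$. By Lemma 1, the weights are determined by $\vec r$. They are nonnegative and sum to one, so for typical $(u,\vec r)$ Theorem 2 gives
$$E[\langle\hat z-z,u\rangle\mid u,\vec r\,]\ge(\alpha-o(1))\|u\|^2.$$
By the Cauchy–Schwarz inequality,
$$E[\|\hat z-z\|^2\mid u,\vec r\,]\ge(\alpha^2-o(1))\|u\|^2.$$

Given the types, $u$ is Gaussian with variance at most $1/n$ per coordinate. Hence $n^2E\|u\|^4\le m(m+2)$. Treat separately the events $\sqrt n\|u\|<1/K$, $\sqrt n\|u\|>K$, and the failure of (T2). This gives
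$$n\,E\big[\|u\|^2\mathbf 1_{\text{not typical}}\big]\le\frac{1+m(m+2)}{K^2}+o(1).$$
On the other hand, $nE\|u\|^2=m\mu$ is bounded below. Let $n\to\infty$, and then $K\to\infty$. ∎

The proof conditions on $u$. The bound therefore holds even if the rule is told $\bar s$ *and the ground truth* before choosing its weights.

When variances differ by a factor of at most $R$, unweighted aggregation is already within a factor $R$ of the oracle. No proximity rule improves this exponent.

**Corollary 5.** *Fix $m\ge2$ and $\eta\in(0,1)$. Let $R_n\to\infty$ with $R_n=o(n)$. There are populations supported on $[1/R_n,1]$ on which, for all large $n$, every proximity rule satisfies*
$$\mathrm{Err}(\hat z)\ge R_n^{1-\eta}\,\mathrm{Err}(\mathrm{OA}).$$

*Proof.* Take $a=1-\eta/2$ and $\tau=1/R_n$. By Theorem 4, $\mathrm{Err}(\hat z)=\Omega(1/n)$.

The number of workers with $t_i\le2\tau$ is binomial with mean $\nu=\Omega(n\tau^{1-a})=\Omega(n^a)$. By the Chernoff bound, it is at least $\nu/2$ except with probability $e^{-\nu/8}$. Hence
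$$\mathrm{Err}(\mathrm{OA})\le4\tau/\nu+e^{-\nu/8}=O(\tau^a/n).$$
The ratio of the two errors is $\Omega(R_n^{1-\eta/2})$. ∎

For example, with $R_n=n/\log n$ the oracle's error is $O(n^{-2+\eta})$, while every proximity rule has error $\Omega(1/n)$.

### 4.2 The constant is tight

We use a standard linearization of one round of reweighting. A *smooth profile* is a positive radial $C^2$ function $\omega$ on $\mathbb R^m$ such that $\omega$, $\nabla\omega$, and the first two derivatives of $\psi(x):=\omega(x)x$ are bounded. The *inverse profile* is $\omega(x)=\|x\|^{-2}$. Reweighting an estimate $\hat z_0$ means computing
$$\hat z_1:=\frac{\sum_i\omega(s_i-\hat z_0)\,s_i}{\sum_i\omega(s_i-\hat z_0)}.$$

**Lemma 6.** *Fix $m\ge3$, a population, and a smooth or inverse profile. Let $A:=E[\omega(\epsilon_1)]$ and $\kappa:=1-E[\operatorname{div}\psi(\epsilon_1)]/(mA)$. If $\hat z_0-z=O_P(n^{-1/2})$, then*
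$$\hat z_1-z=\kappa\,(\hat z_0-z)+\frac1{nA}\sum_i\psi(\epsilon_i)+o_P(n^{-1/2}).$$
*Moreover:*

1. *For the inverse profile, $\kappa=2/m$ and $A=h/(m-2)$. The same expansion holds for the weights $1/(\|x\|^2-\gamma_n)$, where $\gamma_n=O_P(1/n)$.*
2. *For $\omega(x)=1/(\|x\|^2+\delta)$ with $\delta>0$, and $\hat z_0=\bar s$, the variables $n\|\hat z_1-z\|^2$ are uniformly integrable.*

The proof is in Appendix B. Denote the estimate in part 2 by $\hat z^{\delta}$. It is a smoothed version of P-TD, and it is a proximity rule by Lemma 1.

**Proposition 7.** *Fix $m\ge3$ and a population. For both versions of P-TD, $\sqrt n(\hat z-z)$ converges in distribution to $N(0,vI)$, where*
$$v=\frac4{m^2}\,\mu+\frac{(m+4)(m-2)}{m^2}\cdot\frac1h .$$
*Also, $\lim_{\delta\to0}\lim_{n\to\infty}n\,\mathrm{Err}(\hat z^\delta)=v$.*

*Proof.* By Lemma 1, P-TD uses weights $1/(r_i^2-\gamma_n)$, where $\gamma_n=0$ or $\gamma_n=\sum_jr_j^2/(n(n-1))$. These weights are all positive with probability $1-o(1)$ (Appendix B). Lemma 6 gives
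$$\hat z-z=\frac2m\,u+\frac1{nA}\sum_i\frac{\epsilon_i}{\|\epsilon_i\|^2}+o_P(n^{-1/2}). \tag{6}$$
The main term is an average of i.i.d. centered isotropic vectors. Their variance per coordinate is
$$\frac{4\mu}{m^2}+\frac4{m^2A}+\frac1{mA}=v,$$
so the central limit theorem proves the first statement.

For $\hat z^\delta$, uniform integrability gives
$$n\,\mathrm{Err}(\hat z^\delta)\to\tfrac1mE\|\kappa_\delta\epsilon_1+\psi_\delta(\epsilon_1)/A_\delta\|^2.$$
The functions $\omega_\delta$, $\|\psi_\delta\|^2$ and $|\operatorname{div}\psi_\delta|$ are all $O(\|x\|^{-2})$, uniformly in $\delta$. By dominated convergence, the limit tends to $v$ as $\delta\to0$. ∎

Let $\Gamma(\mathcal T)$ be the infimum, over proximity rules, of $\limsup_n\mathrm{Err}(\hat z)/\mathrm{Err}(\mathrm{UA})$. This is the fraction of the error that average proximity cannot remove. The corresponding fraction for the oracle is $\rho(\mathcal T)$.

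**Theorem 8.** *For every $m\ge2$,*
$$\lim_{\eta\to0}\ \ \sup_{\mathcal T:\ \rho(\mathcal T)\le\eta}\Gamma(\mathcal T)=\frac4{m^2}.$$

*Proof.* For $m\ge3$, Proposition 7 gives $\Gamma\le v/\mu\le4/m^2+2\rho$. For $m=2$, unweighted aggregation gives $\Gamma\le1=4/m^2$.

Conversely, consider $\mathcal T_{a,\tau}$ as $\tau\to0$. Then $h\ge Z^{-1}\int_\tau^1t^{-1-a}dt\to\infty$, while $\mu$ is bounded below. Thus $\rho\to0$. For each fixed $\tau$, Theorem 4 gives $\Gamma\ge4(1-a)^2/m^2$. Take $a=0$ if $m\ge3$, and let $a\to0$ if $m=2$. ∎

In this worst-case sense, the inverse weights of P-TD are already optimal for $m\ge3$, up to smoothing.

### 4.3 Ways around the barrier

**Negative weights.** All of the oracle's weights are positive, so forbidding negative weights looks harmless. On a fixed population, however, this restriction is what creates the barrier.

**Corollary 9.** *Fix $m\ge3$ and a population. Let $\hat z$ be the output of P-TD, and set*
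$$\tilde z:=\frac{m\,\hat z-2\,\bar s}{m-2}.$$
*Then $\sqrt n(\tilde z-z)$ converges in distribution to $N\big(0,\frac m{(m-2)h}I\big)$. If $\hat z^\delta$ is used in place of $\hat z$, then*
$$\lim_{\delta\to0}\lim_{n\to\infty}\frac{\mathrm{Err}(\tilde z)}{\mathrm{Err}(\mathrm{OA})}=\frac m{m-2}.$$

*Proof.* The term $\frac2mu$ in (6) cancels. What remains has variance $\big(\frac m{m-2}\big)^2\frac1{mA}=\frac m{(m-2)h}$ per coordinate. The second statement follows from uniform integrability and dominated convergence, as in Proposition 7. ∎

The weights of $\tilde z$ are $(mw_i-2/n)/(m-2)$. They still depend only on $\vec\pi$ and sum to one.

**Iteration.** For a probability vector $\vec w$, the weighted average distance $\sum_jw_jd(s_i,s_j)$ equals $d(s_i,\sum_jw_js_j)$ plus a term common to all workers. Iterating average proximity thus amounts to repeated reweighting. With fixed monotone profiles, the same constant appears in every round.

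**Proposition 10.** *Fix $m\ge3$, $k\ge1$ and the population $\mathcal T_{0,\tau}$. Let $\hat z_k$ be obtained from $\bar s$ by $k$ rounds of reweighting. Suppose the profiles $\omega_1,\dots,\omega_k$ are fixed, smooth or inverse, and nonincreasing in $\|x\|$. Then*
$$\liminf_n\ \mathrm{Err}(\hat z_k)/\mathrm{Err}(\mathrm{UA})\ge(4/m^2)^k.$$

*Proof.* By Lemma 6, $\hat z_k-z=\frac1n\sum_i\Psi_k(\epsilon_i)+o_P(n^{-1/2})$, where $\Psi_0(x)=x$ and $\Psi_\ell=\kappa_\ell\Psi_{\ell-1}+\psi_\ell/A_\ell$. For $\epsilon\sim p$, define
$$\beta_\ell:=\frac{E\langle\Psi_\ell(\epsilon),\epsilon\rangle}{m\mu},\qquad\theta_\ell:=\frac{E[\omega_\ell(\epsilon)\|\epsilon\|^2]}{mA_\ell}.$$
Then $\beta_0=1$ and $\beta_\ell=\kappa_\ell\beta_{\ell-1}+\theta_\ell/\mu$.

Monotonicity gives $\operatorname{div}\psi_\ell\le m\omega_\ell$, so $\kappa_\ell\ge0$. For a smooth profile, integration by parts gives $E[\operatorname{div}\psi_\ell]=E[\omega_\ell\,g\,\|\epsilon\|^2]$. Part 2 of Lemma 3 then yields $\kappa_\ell\ge2/m-\theta_\ell$. This inequality also holds for the inverse profile, where $\kappa_\ell=2/m$.

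Since $\mu\le1$, induction gives
$$\beta_\ell\ge\kappa_\ell(2/m)^{\ell-1}+\theta_\ell\ge(\kappa_\ell+\theta_\ell)(2/m)^{\ell-1}\ge(2/m)^\ell .$$
By Cauchy–Schwarz, $\frac1mE\|\Psi_k(\epsilon)\|^2\ge\beta_k^2\mu$. The central limit theorem and Fatou's lemma complete the proof. ∎

## 5 Conclusion

In large Gaussian crowds with a fixed number $m\ge2$ of questions, nonnegative weights based on average proximity can guarantee an improvement factor of $m^2/4$ over the unweighted mean as the oracle's advantage grows, and no more. Further tuning of the weights cannot change this constant. For $m\ge3$ and a fixed population, a simple extrapolation away from the mean comes asymptotically within a factor $m/(m-2)$ of the oracle.

These results are asymptotic in $n$, and do not conflict with the good performance reported for small crowds. Proposition 10 does not cover data-dependent profiles, such as those in the iterative iP-TD algorithm of Meir et al. Lower bounds for general multi-round rules, and for $m$ growing with $n$, remain to be found.

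## Appendix A: Conditioning on the Distances

Both claims use a Fourier estimate. Let $Q$ be a law on a sphere in $\mathbb R^m$, $m\ge2$. Suppose its radius $r$ lies in a fixed compact subset of $(0,\infty)$, and its density obeys a fixed $C^1$ bound. Then its characteristic function satisfies
$$|\widehat Q(\xi)|\le C\|\xi\|^{-1/2}. \tag{7}$$

To see this, take $\|\xi\|\ge1$ and let $\theta$ be the angle to $\xi$. Then $\widehat Q(\xi)=\int_0^\pi e^{\mathrm ir\|\xi\|\cos\theta}W(\theta)\,d\theta$, with $W$ and $W'$ bounded. Angles within $\zeta$ of an endpoint contribute $O(\zeta)$. On the remaining interval, one integration by parts gives $O(1/(\zeta\|\xi\|))$. Choose $\zeta=\|\xi\|^{-1/2}$.

*Proof of Claim A.* Fix $n>2m+1$ and any $u$. By (7), the characteristic function of $S_i$ is $O(\|\xi\|^{-(n-1)/2})$, and hence integrable. So $D_i$ is continuous, and it is bounded uniformly for $\vec r$ in compact subsets of $(0,\infty)^n$.

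The map $(\epsilon_1,\dots,\epsilon_n)\mapsto(u,y_1,\dots,y_{n-1})$ is a linear bijection. So given $u$, the residuals have density proportional to $\prod_jp(u+y_j)$ on the subspace $\sum_jy_j=0$.

Let $X_1,\dots,X_n$ be i.i.d. with density $p(u+\cdot)$, and let $\vec R$ be their lengths. Given $\vec R=\vec r$, they are independent with laws $Q_j$. Take $U$ continuous with compact support in $(0,\infty)^n$, and $V$ bounded and continuous. We compute the limit of
$$E\Big[U(\vec R)\,V(X_i)\,\varphi_\zeta\Big(\sum_jX_j\Big)\Big]$$
as $\zeta\to0$ in two ways: directly, and by first conditioning on $\vec R$ and $X_i$. Dominated convergence gives
$$\int U(\vec r)\,V(y_i)\prod_{j=1}^np(u+y_j)\,dy_1\cdots dy_{n-1}=E\Big[U(\vec R)\int V(y)\,D_i(-y)\,Q_i(dy)\Big].$$
On the left $y_n=-\sum_{j<n}y_j$, and on the right $D_i$ and $Q_i$ are taken at radii $\vec R$. This identifies the joint law of $(\vec r,y_i)$ given $u$, and proves the claim. ∎

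*Proof of Claim B.* First consider a worker with $r_j\in[1,2]$. The law $Q_j$ is nearly uniform. By Lemma 3, $\|\nabla\log p(x)\|\le b/\|x\|+\|x\|$, which is bounded for $\frac12\le\|x\|\le3$. So (7) holds with a uniform constant.

Also, for large $n$, $Q_j$ dominates half of the uniform law on its sphere. The uniform law has nonsingular covariance, and its characteristic function has modulus below one away from the origin. So on any fixed ball, $|\widehat Q_j(\xi)|\le1-c'\|\xi\|^2$ for some $c'>0$. Combining this with (7) outside a large ball, there is a uniform $c>0$ such that
$$|\widehat Q_j(\xi)|\le(1+c\|\xi\|^2)^{-1/4}\quad\text{for all }\xi .$$

At least $c_1n-1$ such workers appear in $S_i$. Let $\chi$ be the characteristic function of $(S_i-ES_i)/\sqrt n$. By Bernoulli's inequality, for large $n$ and some $c''>0$,
$$|\chi(\xi)|\le(1+c\|\xi\|^2/n)^{-(c_1n-1)/4}\le(1+c''\|\xi\|^2)^{-(m+1)}. \tag{8}$$

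Now take any sequence of typical $(u,\vec r)$ and indices $i$, with $n\to\infty$. Pass to a subsequence along which $\sigma^2\to\sigma_*^2>0$. Near uniformity gives $\operatorname{Cov}(Y_j)=\frac{r_j^2}m(I+o(1))$, so $\operatorname{Cov}(S_i)/n\to\sigma_*^2I$. The centered and normalized summands are bounded by $2\log n/\sqrt n$. By Lindeberg's theorem, $\chi(\xi)\to e^{-\sigma_*^2\|\xi\|^2/2}$ pointwise.

By (8), this convergence also holds in $L^1$ with weight $1+\|\xi\|$. Fourier inversion shows that $F_i$ is $C^1$, and that $F_i$ and $\nabla F_i$ converge uniformly to $\varphi_{\sigma_*^2}$ and its gradient. The same is true of $\varphi_{\sigma^2}$ and its gradient. Since the original sequence was arbitrary, the claim holds uniformly. ∎

## Appendix B: One Round of Reweighting

*Proof of Lemma 6.* Put $e:=\hat z_0-z$. Then
$$\hat z_1-z=e+\frac{\frac1n\sum_i\psi(\epsilon_i-e)}{\frac1n\sum_i\omega(\epsilon_i-e)}.$$
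For a smooth profile, the denominator is $A+o_P(1)$. By Taylor's theorem, the numerator is
$$\frac1n\sum_i\psi(\epsilon_i)-\Big(\frac1n\sum_iD\psi(\epsilon_i)\Big)e+O_P(1/n),$$
where $D\psi$ is the Jacobian. By isotropy, $E[D\psi(\epsilon_1)]=(1-\kappa)A\,I$. Also $\frac1n\sum_i\psi(\epsilon_i)=O_P(n^{-1/2})$, since the summands are centered with finite variance. The law of large numbers now gives the expansion.

For part 1, we have $\operatorname{div}\psi=(m-2)\|x\|^{-2}$ and $E\|\epsilon_1\|^{-2}=h/(m-2)$. This gives the values of $\kappa$ and $A$. Both $D\psi$ and $\|\psi\|^2$ are $O(\|x\|^{-2})$, and hence integrable.

The noise density is bounded, so $\Pr[\min_i\|\epsilon_i\|\le n^{-0.4}]=O(n^{1-0.4m})=o(1)$. Thus $\|e\|+\sqrt{|\gamma_n|}=o_P(\min_i\|\epsilon_i\|)$. It follows that the weights equal $(1+o_P(1))\|\epsilon_i\|^{-2}$ uniformly in $i$, and that they are all positive with probability $1-o(1)$.

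With probability $1-o(1)$, the Taylor remainder of each term $i$, including the effect of $\gamma_n$, is $O\big((\|e\|^2+|\gamma_n|)\|\epsilon_i\|^{-3}\big)$. The average remainder is therefore at most
$$O_P(n^{-1})\cdot n^{0.4}\cdot\frac1n\sum_i\|\epsilon_i\|^{-2}=o_P(n^{-1/2}),$$
and the expansion follows as before.

For part 2, let $M:=\frac1n\sum_i\|\epsilon_i\|^2\ge\frac1n\sum_ir_i^2$. By Jensen's inequality, the denominator is at least $1/(M+\delta)$. If $L$ is a Lipschitz constant of $\psi$, then
$$\|\hat z_1-z\|\le\|u\|+(M+\delta)\Big(\Big\|\frac1n\sum_i\psi(\epsilon_i)\Big\|+L\|u\|\Big).$$
The variables $M$, $\sqrt n\,u$ and $n^{-1/2}\sum_i\psi(\epsilon_i)$ have bounded moments of every order. So $\sqrt n\,\|\hat z_1-z\|$ has a bounded fourth moment, which gives uniform integrability. ∎
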